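\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}

\title{A Cameron--Martin Theorem for Binary Records of a Rough Latent Gaussian Process, with Application to Monitoring Clinical Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In trials for relapsing diseases, the binary outcomes of a patient are often modeled as the signs of a latent Gaussian process whose mean carries the treatment effect. How soon such a trial can stop depends on the Kullback--Leibler information in one binary record, a sum over exponentially many orthants. We determine this information up to constant factors. We assume that the control mean is twice continuously differentiable, and that the Cameron--Martin space of the latent process is the Sobolev space of order $H+1/2$, with $0<H<1$. For equally spaced visits, and for continuous monitoring, the information is comparable to the squared Sobolev norm of order $(1+H)/2$ of the effect on the set of visit times. The constants do not depend on the number of visits or on the size or shape of the effect. Every effect in this Sobolev space leaves the law of the continuous record equivalent to the control law, and the exponent is sharp. For the Ornstein--Uhlenbeck process it is $3/4$. For stationary processes with a regular correlation function, we also show that optimally weighted generalized estimating equations attain a fixed fraction of the full Fisher information, uniformly over all visit schedules and all regression models for the effect. We apply the results to futility stopping and to the cost of dichotomizing a longitudinal outcome.
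\end{abstract}

\section{Introduction}

\subsection{Background}

We study trials in which each patient is classified, visit after visit, as being in or out of remission. Xu and Ji (2014) proposed a latent Gaussian process (LGP) model for such data. The disease state is $a(t)=\mu(t)+\tau(t)$, where $\mu$ is the mean curve of the treatment arm and $\tau$ is a Gaussian process specific to the patient. Only the sign of $a(t)$ is recorded. The model extends the probit construction of Albert and Chib (1993), and is related to those of Czado and Song (2008) and Hall, M\"uller and Yao (2008).

The purpose of modeling the whole record is to monitor the trial more efficiently, and in particular to stop earlier for futility. This raises two questions. How much information about the treatment effect does one record contain? And how much of that information requires the full latent model? The consistency theorem of Xu and Ji does not address them, since it treats all outcomes as independent given one common probability curve.

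Answers are known in special cases. For a single visit with the threshold at the mean, the sign retains the fraction $2/\pi$ of the Fisher information (Cox, 1957). For several visits, the usual alternative to a full likelihood is the method of generalized estimating equations (GEE) of Liang and Zeger (1986). Chaganty and Joe (2004) compared it with the inverse Fisher information of a multivariate binary model and found high efficiency in their examples. Such computations cannot show what happens as visits become dense, because $K$ visits give $2^K$ orthant probabilities. The information in the latent path is always an upper bound, but we will see that it has the wrong order.

We answer both questions, up to constants, for latent processes with roughness index $H\in(0,1)$ and a smooth control mean $\mu$. The precise conditions are in Section~\ref{sec:model}. Write $P_\mu$ for the law of the record, and $W^r$ for the Sobolev space of order $r$. Under continuous monitoring, for every continuous treatment effect $\nu$,
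\begin{equation}\label{eq:main}
c\,\|\nu\|^2_{W^{(1+H)/2}}\;\le\;\KL(P_\mu\,\|\,P_{\mu+\nu})\;\le\;C\,\|\nu\|^2_{W^{(1+H)/2}} .
\end{equation}
The effect need not be small. The same bounds hold on every equally spaced schedule, with the norm restricted to the visit times. Under an additional stationarity condition, the Fisher information obeys these bounds on every finite schedule, and so does the information used by optimally weighted GEE. The full likelihood can then reduce an asymptotic variance by at most a bounded factor, however many visits there are.

\subsection{Gaussian Process}

By the theorem of Cameron and Martin (1944), the laws of $\mu+\tau$ and $\mu+\nu+\tau$ are equivalent when $\nu$ lies in the reproducing kernel Hilbert space of $\tau$, and singular otherwise. Their Kullback--Leibler divergence is half the squared norm of $\nu$ in that space, which here is $W^{H+1/2}$. Inequality \eqref{eq:main} is the corresponding statement for the signs of the process. Thresholding lowers the Sobolev order by exactly $H/2$.

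The closest earlier work that we know concerns Brownian motion with variable drift. Antunovi\'c, Burdzy, Peres and Ruscher (2011) showed that some almost sure properties of the zero set, such as the absence of isolated points, survive every $1/2$-H\"older drift. Peres and Sousi (2012) obtained related results on hitting probabilities and dimensions. These papers treat particular properties. Theorem~\ref{th:equiv} treats all properties of the sign process at once. For Brownian motion with a normal starting point, every $\gamma$-H\"older drift leaves the law of the signs equivalent if and only if $\gamma>3/4$. To our knowledge, \eqref{eq:main} is new even in this case.

The exponent has a simple heuristic explanation. A bump of small height $\eta$ and width $\ell$ contributes about $\eta^2\ell^{-2H}$ to the latent information. It affects the record only when the path is near the threshold, which has probability about $\ell^H$. This leaves $\eta^2\ell^{-H}$, the squared $W^{(1+H)/2}$ norm of the bump. The idea that only rarely inspected variables matter also underlies the revealment method of Schramm and Steif (2010).

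For the upper bound we construct a nonlinear map of paths that preserves every sign and has an explicit Jacobian. We then use a Gaussian change of variables, in the spirit of Ramer (1974). For the lower bound we use the Pr\'ekopa--Leindler inequality as in Maurey (1991), local nondeterminism (Berman, 1973), and local affine approximation as in Dorronsoro (1985). Neither argument needs a Markov property.

\subsection{Motivating Examples}\label{sec:examples}

The first example is the Ornstein--Uhlenbeck process, for which $H=1/2$. At equally spaced visits it gives the multivariate probit model with AR(1) correlation. More generally, the results cover every Mat\'ern process with smoothness $H<1$.

The second example is the cyclic model that Xu and Ji used for a lupus trial. Its covariance is a smooth periodic kernel plus independent jitter at each visit. A continuous-time version is
\begin{equation}\label{eq:periodic}
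\theta_1^2\exp\{-r^2\sin^2(\pi t/\theta_2)\}+J^2(1-|t|/L)_+^3,\qquad J,L>0,
\end{equation}
where $t$ is the time lag. For visits at least $L$ apart, this is exactly their covariance. It is covered with $H=1/2$, with constants that depend on its parameters.

Section~\ref{sec:model} gives the model and the assumptions. Section~\ref{sec:info} states the main theorems, and Section~\ref{sec:inference} applies them to estimation and monitoring. Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendices.

\section{Probability Model}\label{sec:model}

\subsection{Latent Gaussian Process}

We rescale the follow-up period to $[0,1]$ and absorb the threshold into the mean. Let $\tau$ be a continuous centered Gaussian process, and put
\[
a(t)=\mu(t)+\tau(t),\qquad e(t)=1\{a(t)>0\}.
\]
Different patients have independent copies of $\tau$. A \emph{schedule} is a nonempty set $T\subset[0,1]$. Let $P^T_\mu$ be the law of the record $(e(t))_{t\in T}$ on the product $\sigma$-field, and let
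\[
\KL_T(\mu,\nu)=\KL(P^T_\mu\,\|\,P^T_{\mu+\nu}).
\]
For infinite $T$, this is the supremum of its values on finite subsets. We write $P_\mu$ when $T=[0,1]$.

For finite $T$, let $\Sigma_T$ be the covariance matrix of $\tau$ on $T$, and let $|h|_T^2=h'\Sigma_T^{-1}h$. Then $|h|_T$ is the least reproducing kernel norm of a function equal to $h$ on $T$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\subsection{Covariance Conditions}

\begin{definition}
For $r>1/2$, let $W^r$ be the space of continuous functions $g\in L^2(\R)$ with $\|g\|_r^2=\int(1+\omega^2)^r|\hat g(\omega)|^2d\omega<\infty$. For a function $\nu$ on $T$, put
\[
\|\nu\|_{r,T}=\inf\{\|g\|_r:\ g\in W^r,\ g=\nu\text{ on }T\},
\]
with $\inf\emptyset=\infty$.
\end{definition}

Throughout, $0<H<1$ and
\[
\sigma=H+\tfrac12,\qquad s=\tfrac{1+H}{2}.
\]
We always assume the following.

\medskip\noindent\textbf{Condition A.} The reproducing kernel norm of $\tau$ is equivalent to $\|\cdot\|_{\sigma,[0,1]}$.

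\medskip\noindent The next condition is used only in Theorem~\ref{th:gee}.

\medskip\noindent\textbf{Condition B.} The process $\tau$ is the restriction of a stationary process with unit variance and correlation $\rho\in C^2(0,\infty)$. For $0<t\le3$,
\[
1-\rho(t)^2\ge ct^{2H},\qquad |\rho'(t)|\le Ct^{2H-1},\qquad |\rho''(t)|\le Ct^{2H-2}.
\]

Condition A holds for a stationary process whose spectral density is comparable to $(1+|\omega|)^{-1-2H}$. It is preserved by adding an independent process with a smooth covariance. It also holds for Brownian or fractional Brownian motion plus an independent standard normal variable. The Fourier transform of $(1-|t|)_+^3$ is $6\omega^{-2}\{1-2(1-\cos\omega)/\omega^2\}$, which is comparable to $(1+|\omega|)^{-2}$. The examples of Section~\ref{sec:examples}, scaled to unit variance, satisfy both conditions.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These may depend on $\mu$, on the law of $\tau$ and on fixed exponents, but never on $\nu$ or $T$.

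\section{Information in a Binary Record}\label{sec:info}

We state a definition and four lemmas, and then the main theorems. The proofs are in Appendix B. They use a construction given in Appendix A and three classical results stated in Appendix C.

\begin{definition}
A dyadic interval of level $j\ge0$ is a closed interval between consecutive points of $x+2^{-j}\mathbb Z$, where $x=0$ unless a shift is specified. For such an interval $I$, let $\psi_I$ be the tent function on $I$ with height one at the midpoint. The \emph{chord} of $f$ on $I$ is the affine function that agrees with $f$ at the endpoints. Let $c_I(f)$ be the value of $f$ minus its chord at the midpoint, and let $\osc_I f=\max_If-\min_If$.
\end{definition}

\begin{lemma}\label{lem:gauss}
(a) We have $\Var\,\tau(t)\asymp1$, $\Var\{\tau(t)-\tau(t')\}\lesssim|t-t'|^{2H}$, and
\[
\Var\{\tau(t)\mid\tau(t_1),\dots,\tau(t_k)\}\gtrsim\min_i|t-t_i|^{2H}.
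\]
(b) Let $f$ be continuous, let $I,J\subset[0,1]$ be closed intervals of length at most $\ell$, and let $r\ge\ell^H+\osc_If+\osc_Jf$. Uniformly in $f$,
\[
\Pr\{\min_I|f+\tau|\le r\}\lesssim r,\qquad
\Pr\{\min_I|f+\tau|\le r,\ \min_J|f+\tau|\le r\}\lesssim \frac{r^2}{\mathrm{dist}(I,J)^H}.
\]
\end{lemma}

\begin{lemma}\label{lem:dyadic}
All intervals below are dyadic, for any fixed shift.

(a) For numbers $x_I\ge0$, put $x_I^*=\sum_{k\ge0}\max\{x_J:J\subset I,\ |J|=2^{-k}|I|\}$. For $p>0$,
\[
\sum_I(x_I^*)^2|I|^{-p}\lesssim\sum_Ix_I^2|I|^{-p}.
\]

(b) For $\nu\in W^s$, we have $\sum_I(\osc_I\nu)^2|I|^{-H}\lesssim\|\nu\|_s^2$.

(c) Let $f$ be continuous on $I$. Let $b$ be its least concave majorant, or its greatest convex minorant, on $I$, minus its chord. Write $J\preceq I$ if $J\subset I$ and $J$ shares an endpoint with $I$. For every $\eta\ge0$,
\[
\sum_{J\subset I,\ |J|>\eta}c_J(b)^2|J|^{-2H}\lesssim\sum_{J\preceq I,\ |J|>\eta}(\osc_Jf)^2|J|^{-2H}.
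\]
\end{lemma}

The next two lemmas bound the information from above and from below. They hold for any multivariate probit model with nonsingular covariance.

\begin{lemma}\label{lem:upper}
Let $T\subset F$ be finite schedules. Let $V:\R^F\to\R^F$ be bounded and Lipschitz. Suppose that $y+V(y)$ has the same coordinate signs as $y$ for every $y$, and that $\det(\Id+DV)>0$ almost everywhere. Then, with $a=(\mu+\tau)|_F$,
\[
\KL_T(\mu,\nu)\le\E\Big[\tfrac12|\nu-V(a)|_F^2+\tr DV(a)-\log\det\{\Id+DV(a)\}\Big].
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $T$ be finite and $\Sigma_T\ge2\varepsilon^2\Id$ with $\varepsilon>0$. On $T$ write $a=\bar a+\varepsilon\xi$, where $\bar a\sim N(\mu,\Sigma_T-\varepsilon^2\Id)$ and $\xi\sim N(0,\Id)$ are independent. Put $S_t=2e(t)-1$, and call $t$ \emph{borderline} if $|\bar a(t)|\le\varepsilon$. With $x_-=\max(-x,0)$, define
\[
R=\inf_{h\in\R^T}\Big\{|h|_T^2+\varepsilon^{-2}\sum_{t\ \mathrm{borderline}}\big(S_t\{\nu(t)+h(t)\}\big)_-^2\Big\}.
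\]
Let $p_\theta=P^T_{\mu+\theta\nu}$. There is a universal $\kappa>0$ such that, for every record $e$,
\begin{equation}\label{eq:PL}
p_{1/2}(e)^2\ge p_0(e)\,p_1(e)\,\E\{\exp(\kappa R)\mid e\}.
\end{equation}
Consequently $\KL_T(\mu,\nu)\ge\kappa\,\E R$.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{th:main}
Assume Condition A and $\mu\in C^2[0,1]$. There are constants $0<c\le C<\infty$, depending only on $\mu$ and the law of $\tau$, such that for every continuous $\nu$:
\begin{enumerate}
\item[(i)] $\KL_T(\mu,\nu)\le C\|\nu\|_{s,T}^2$ for every schedule $T$;
\item[(ii)] $\KL_T(\mu,\nu)\ge c\|\nu\|_{s,T}^2$ for $T=\{0,1/K,\dots,1\}$ with any $K\ge1$, and for $T=[0,1]$.
\end{enumerate}
Part (i) remains true if $\mu$ is only $H$-H\"older.
\end{theorem}

Thus the continuous record has finite information exactly when $\|\nu\|_{s,[0,1]}<\infty$. The same exponent governs equivalence of the laws.

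\begin{theorem}\label{th:equiv}
Assume Condition A and $\mu\in C^2[0,1]$. If $\|\nu\|_{s,[0,1]}<\infty$, then $P_\mu$ and $P_{\mu+\nu}$ are mutually absolutely continuous. For the $s$-H\"older function
\[
\nu^*=\sum_{I\subset[0,1]}|I|^s\psi_I,
\]
$P_\mu$ is not absolutely continuous with respect to $P_{\mu+\nu^*}$. Hence, for $0<\gamma\le1$, the two laws are equivalent for all $\gamma$-H\"older effects if and only if $\gamma>(1+H)/2$.
\end{theorem}

If $\nu$ has finite norm of order $s$ but infinite norm of order $\sigma$, one latent path reveals the treatment arm with certainty. One binary record almost surely does not, even when every relapse and remission time is known exactly.

\section{Inference and Monitoring}\label{sec:inference}

\subsection{Full Likelihood and Estimating Equations}

Let $T$ be finite and let $v$ be a function on $T$. Write $\mathcal I_T(v)$ for the Fisher information of the family $\theta\mapsto P^T_{\mu+\theta v}$ at $\theta=0$. Let $\Gamma_T$ be the covariance matrix of the record under $P_\mu^T$. When $\tau$ has unit variance, the information of GEE with the optimal working covariance $\Gamma_T$ is
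\[
\mathcal G_T(v)=d'\Gamma_T^{-1}d,\qquad d_t=\phi(\mu(t))\,v(t).
\]
It involves only univariate and bivariate normal probabilities.

\begin{theorem}\label{th:gee}
Assume Conditions A and B and $\mu\in C^2[0,1]$. There are constants $0<c\le C<\infty$, depending only on $\mu$ and $\rho$, such that for every finite schedule $T$ and every $v$,
\[
c\|v\|_{s,T}^2\le\mathcal G_T(v)\le\mathcal I_T(v)\le C\|v\|_{s,T}^2.
\]
\end{theorem}

Take $v=\sum_i\theta_iv_i$, for example a polynomial of any degree. The theorem then compares the two information matrices in the positive semidefinite order. The comparison is preserved by summing over patients with different fixed schedules, as at an interim analysis. So for every estimable contrast, the asymptotic variance of optimal GEE is at most $C/c$ times the Cram\'er--Rao bound of the LGP model with known covariance.

\subsection{Trial Monitoring Rules}

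Suppose that the control curve $\mu$ is known, and that complete records of treated patients arrive one at a time. Let $\mathcal A$ be a nonempty set of continuous effects that are considered worthwhile. In the design of Xu and Ji, these are the polynomial effects that lengthen the duration of remission by a given margin. A \emph{futility rule of level $\alpha$} is a stopping time that is finite with probability at most $\alpha$ under each effect in $\mathcal A$. Let $n(\alpha)$ be the infimum, over such rules, of the expected number of patients used when the treatment has no effect.

\begin{corollary}\label{cor:futility}
Under the assumptions of Theorem~\ref{th:main}, let $T=\{0,1/K,\dots,1\}$ and suppose that $d_{\mathcal A}=\inf_{\nu\in\mathcal A}\|\nu\|_{s,T}>0$. Then, with the constants of that theorem,
\[
\frac1{Cd_{\mathcal A}^2}\le\lim_{\alpha\to0}\frac{n(\alpha)}{\log(1/\alpha)}\le\frac1{cd_{\mathcal A}^2}.
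\]
\end{corollary}

\subsection{The Cost of Dichotomization}

For a single visit, thresholding costs a constant factor. For longitudinal data, the cost is unbounded and can change the rate of estimation.

\begin{corollary}\label{cor:cost}
Assume Condition A, unit variance and continuous monitoring.

(a) Let $\mu\in C^2[0,1]$ and $\nu(t)=\eta\cos(\omega t)$. Uniformly in $\eta\ne0$ and $\omega\ge1$, the ratio of the binary to the latent Kullback--Leibler information is $\asymp\omega^{-H}$.

(b) Let $1<\gamma\le2$. Suppose that $|\mu|$, $|\mu'|$ and the $(\gamma-1)$-H\"older constant of $\mu'$ are at most one. With $n$ patients, the minimax root mean squared error for $\mu'(1/2)$ is of order $n^{-(\gamma-1)/(2\gamma-H)}$ from binary records, and of order $n^{-(\gamma-1)/(2\gamma-2H)}$ from latent paths.
\end{corollary}

\section{Discussion}\label{sec:discussion}

For rough latent processes, the information in a binary record behaves like a Gaussian quadratic form of lower Sobolev order. Under Condition B, the first two moments of the record already capture a fixed share of its Fisher information. For comparing treatment arms, the gain from the full LGP likelihood therefore stays bounded as visits are added. This does not limit the value of the model for forecasting individual patients.

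Our constants are not explicit, so the results do not say that this gain is small. We claim no uniformity as $H\to1$, or as $J\to0$ or $L\to0$ in \eqref{eq:periodic}, and differentiable latent processes are not covered. On irregular schedules we prove the lower bound for the Fisher information only. Finally, Theorem~\ref{th:equiv} gives a sufficient condition with a sharp exponent, and does not classify every effect for which the laws are equivalent.

\section*{Appendix A: Details of the Sign-Preserving Map}

We seek a map $V$ for Lemma~\ref{lem:upper} that absorbs the fine structure of $\nu$ wherever the path is far from zero. It will only push the path away from zero, so no smallness of $\nu$ is needed.

\subsection*{Construction}

Fix $\nu\in W^s$, a finite schedule $T$, an integer $N\ge1$ and a shift $x\in[0,1)$. We use the shifted dyadic intervals of levels $0,\dots,N$ contained in $[x-1,x+1]$. Let $\nu_j$ be the piecewise linear interpolant of $\nu$ at the level-$j$ grid points. Put $o_I=\osc_I\nu$, so that $\osc_I\nu_N\le o_I$. Let $F$ consist of $T$, the points $0$ and $1$, and the level-$N$ grid points in $[0,1]$.

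Let $b_I^+$ be the greatest convex minorant of $\nu_N$ on $I$, minus the chord. Let $b_I^-$ be the least concave majorant, minus the chord. Extend both by zero. They are piecewise linear on the level-$N$ grid, and vanish when $I$ has level $N$. If $I$ has level less than $N$ and halves $I',I''$, put
\[
g_I^\pm=c_I(\nu)\psi_I+b_{I'}^\pm+b_{I''}^\pm-b_I^\pm .
\]
This is the change in the minorant or majorant when $I$ is split in two. Hence
\begin{equation}\label{eq:g}
0\le\pm g_I^\pm\le o_I,\qquad g_I^\pm=0\text{ outside the interior of }I.
\end{equation}

Let $\pi$ be the nearest-point map from $\R$ to $[0,1]$. Let $\chi_j$ equal $0$ below $2^{-(j+1)H}$, equal $1$ above $2^{-jH}$, and be linear in between. For $I$ of level $j$ and $y\in\R^F$, put
\[
w_I^\pm(y)=\chi_j\Big(\min_{t\in F\cap\pi(I)}\pm y(t)\Big).
\]
The set $F\cap\pi(I)$ is nonempty, so $w_I^+w_I^-=0$. The choice of thresholds gives
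\begin{equation}\label{eq:nested}
w_I^\pm>0\quad\Longrightarrow\quad w_J^\pm=1\text{ for all }J\subsetneq I .
\end{equation}
Define
\[
V(y)=\sum_{\mathrm{level}(I)<N}\{w_I^+(y)g_I^++w_I^-(y)g_I^-\}.
\]
This is a function on $[x-1,x+1]$, and we use the same symbol for its restriction to $F$. The map $V$ is bounded, continuous and piecewise affine in $y$. Let $A_I=\{y:w_I^++w_I^-<1\}$.

\subsection*{Signs}

If $t\in F$ and $w_I^\pm(y)g_I^\pm(t)\ne0$, then $t\in\pi(I)$, so $\pm y(t)>0$. By \eqref{eq:g}, every nonzero term of $V(y)(t)$ has the sign of $y(t)$. Therefore $y+V(y)$ has the same signs as $y$.

\subsection*{Jacobian}

Call $I$ \emph{active} if one of its weights lies in $(0,1)$ and the corresponding function $g_I=g_I^\pm$ is not identically zero on $F$. Outside finitely many hyperplanes, only active intervals contribute to $DV$. For each of them the minimum defining the weight is attained at a unique $t_I\in F\cap I$. Its contribution is the rank-one map
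\[
M_I:h\mapsto\frac{|I|^{-H}}{1-2^{-H}}\,h(t_I)\,|g_I| .
\]
By \eqref{eq:nested}, distinct active intervals are not nested, so their interiors are disjoint. Hence $g_J(t_I)=0$ and $M_IM_J=0$ for distinct active $I,J$. It follows that $\Id+DV=\prod(\Id+M_I)$.

The trace $m_I$ of $M_I$ satisfies $0\le m_I\lesssim o_I|I|^{-H}$, and $\det(\Id+DV)=\prod(1+m_I)\ge1$. Since $m-\log(1+m)\le m^2/2$ for $m\ge0$,
\begin{equation}\label{eq:jac}
\tr DV-\log\det(\Id+DV)\lesssim\sum_I1_{A_I}\,o_I^2|I|^{-2H}.
\end{equation}

\subsection*{Remainder}

Let $\hat I$ be the parent of $I$. At level zero, put $w_{\hat I}^\pm=0$ and $A_{\hat I}=\R^F$. We have $\nu_N=\nu_0+\sum c_I(\nu)\psi_I$. Collecting the coefficient of each $b_I^\pm$ gives
\[
\nu_N-V=\nu_0+\sum_I(1-w_I^+-w_I^-)c_I(\nu)\psi_I+\sum_\pm\sum_I(w_I^\pm-w_{\hat I}^\pm)b_I^\pm ,
\]
where the sums are over levels less than $N$.

By \eqref{eq:nested}, $w_I^\pm\ne w_{\hat I}^\pm$ can hold only on $A_{\hat I}$. For each sign, it holds for at most two intervals in any nested chain. Also $c_J(b_I^\pm)=0$ unless $J\subset I$ and $J$ has level less than $N$. So each coefficient $c_J$ of the last sum has at most four nonzero terms.

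We now use Condition A, then \eqref{eq:FS} of Appendix C on $[x-1,x+1]$, and then Lemma~\ref{lem:dyadic}(c) with $f=\nu_N$ and $\eta=2^{-N}$. Since $A_I\subset A_{\hat I}$ and $|c_I(\nu)|\le o_I$, we obtain
\begin{equation}\label{eq:rem}
|\nu_N-V|_F^2\lesssim\sup|\nu|^2+\sum_I1_{A_{\hat I}}\sum_{J\preceq I}o_J^2|J|^{-2H}.
\end{equation}

\section*{Appendix B: Proofs of Lemmas and Main Theorems}

\subsection*{B.1: Proof of Lemma~\ref{lem:gauss}}

(a) The variance of a linear functional of $\tau$ is the supremum of its square over the unit ball of the reproducing kernel space. The first two claims follow because $W^\sigma$ embeds in the $H$-H\"older functions, and constants have finite norm on $[0,1]$. The conditional variance is the supremum of $h(t)^2$ over those $h$ in the unit ball that vanish at every $t_i$. Take a smooth bump of height one and radius $\min_i|t-t_i|$ at $t$. Its squared norm is $\lesssim(\min_i|t-t_i|)^{-2H}$, which proves the third claim.

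(b) We prove the second bound. Choose $t_1\in I$ and $t_2\in J$, and let $Z\in\R^2$ be the standardized version of $(\tau(t_1),\tau(t_2))$. Regress on $Z$ the increments $\tau(t)-\tau(t_1)$, $t\in I$, and $\tau(t)-\tau(t_2)$, $t\in J$. By (a), the fitted parts are $\lesssim\ell^H|Z|$. The residuals are independent of $Z$. By Dudley's bound and Gaussian concentration, their largest absolute value is $\ell^HU$ with $\E U^2\lesssim1$.

On the event in question, $|f(t_i)+\tau(t_i)|\lesssim r(1+|Z|+U)$ for $i=1,2$. On the region $k\le|Z|<k+1$, part (a) bounds the density of $(\tau(t_1),\tau(t_2))$ by a multiple of $e^{-k^2/2}|t_1-t_2|^{-H}$. The probability is therefore
\[
\lesssim r^2|t_1-t_2|^{-H}\sum_{k\ge0}e^{-k^2/2}\,\E(2+k+U)^2\lesssim r^2\,\mathrm{dist}(I,J)^{-H}.
\]
The same argument with one point gives the first bound. \qed

\subsection*{B.2: Proof of Lemma~\ref{lem:dyadic}}

(a) By Cauchy--Schwarz, $(x_I^*)^2\lesssim\sum_{J\subset I}(|I|/|J|)^{p/2}x_J^2$. Multiply by $|I|^{-p}$ and sum the geometric series over $I\supset J$.

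(b) Fix $r\in(1/2,s)$. The Sobolev embedding on an interval, rescaled, gives
\[
(\osc_I\nu)^2\lesssim|I|^{2r-1}\iint_{I\times I}\frac{|\nu(t)-\nu(t')|^2}{|t-t'|^{1+2r}}\,dt\,dt'.
\]
The sum of $|I|^{2r-1-H}=|I|^{2r-2s}$ over intervals containing both $t$ and $t'$ is $\lesssim|t-t'|^{2r-2s}$. So the sum in (b) is bounded by a multiple of $\iint|\nu(t)-\nu(t')|^2|t-t'|^{-1-2s}\,dt\,dt'\lesssim\|\nu\|_s^2$.

(c) By symmetry, it suffices to treat the concave majorant, and to sum over $I$ and the subintervals of its left half. Let $t_0$ be the left endpoint, let $J_k=[t_0,t_0+2^{-k}|I|]$, and put
\[
u_k=\sum_{i\le k}2^{i-k}\osc_{J_i}f .
\]
On $J_i$, the function $f$ differs from its chord on $I$ by at most $\osc_{J_i}f+2^{-i}\osc_If\le2u_i$. Also $u_i\le2^{k-i}u_k$ for $i\le k$. Hence the affine function $4u_k\{1+(t-t_0)/|J_k|\}$ majorizes $f$ minus its chord on all of $I$. It follows that $0\le b\le8u_k$ on $J_k$, and so $|c_{J_k}(b)|\le8u_k$.

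Every other interval under consideration lies in the right half $Q_k$ of some $J_k$ with $k\ge1$. Since $b$ is concave and nonnegative on $J_{k-1}$, its slope on $Q_k$ lies between $-8u_k/|J_k|$ and $16u_k/|J_k|$. Now $c_J(b)$ is nonnegative, and is at most $|J|$ times the decrease of the slope inside $J$. So the coefficients of all $J\subset Q_k$ of a given length $\ell$ sum to at most $24u_k\ell/|J_k|$. As $H<1$, summing over $\ell$ gives
\[
\sum_{J\subset Q_k}c_J(b)^2|J|^{-2H}\lesssim u_k^2|J_k|^{-2H}.
\]
Finally, $u_k|J_k|^{-H}=\sum_{i\le k}2^{-(1-H)(k-i)}|J_i|^{-H}\osc_{J_i}f$. Young's convolution inequality, over the indices with $|J_k|>\eta$, finishes the proof. \qed

\subsection*{B.3: Proof of Lemma~\ref{lem:upper}}

Let $p$ be the density of $\tau|_F$, let $u(y)=\nu-V(y)$, and let $O\subset\R^F$ be the set of vectors that give a fixed record on $T$. The map $y\mapsto y+V(y)$ preserves $O$ and its complement. By the degree formula,
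\[
P^T_{\mu+\nu}(O)=\int_Op(y-\mu-u(y))\det\{\Id+DV(y)\}\,dy=\E\{1_O(a)\exp X\},
\]
where
\[
X=u(a)'\Sigma_F^{-1}\tau-\tfrac12|u(a)|_F^2+\log\det\{\Id+DV(a)\}.
\]
Apply Jensen's inequality conditionally on $a\in O$, and average over records. This gives $\KL_T(\mu,\nu)\le-\E X$. Gaussian integration by parts gives $\E\{u(a)'\Sigma_F^{-1}\tau\}=-\E\,\tr DV(a)$. \qed

\subsection*{B.4: Proof of Lemma~\ref{lem:lower}}

Fix the record $e$, and let $\bar p$ be the density of $\bar a$. Then $p_\theta(e)=\int f_\theta$, where
\[
f_\theta(y)=\bar p(y)\prod_{t\in T}\Phi\big(S_t\{y(t)+\theta\nu(t)\}/\varepsilon\big).
\]
The function $-\log\Phi$ is convex. Its second derivative is bounded below on $(-\infty,1]$ by some $\kappa_0\in(0,1]$. Hence, for all real $x$ and $w$,
\[
2\log\Phi(x+w/2)-\log\Phi(x)-\log\Phi(x+w)\ge\tfrac{\kappa_0}4\,w_-^2\,1\{|x|\le1\}.
\]
Since the covariance of $\bar a$ is at most $\Sigma_T$,
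\[
2\log\bar p(y+h/2)-\log\bar p(y)-\log\bar p(y+h)\ge\tfrac14|h|_T^2 .
\]
Use the first inequality with $x=S_ty(t)/\varepsilon$ and $w=S_t\{\nu(t)+h(t)\}/\varepsilon$, and put $\kappa=\kappa_0/4$. For all $y$ and $h$ we get
\[
f_{1/2}(y+h/2)^2\ge\exp\{\kappa R(y,e)\}f_0(y)\,f_1(y+h),
\]
where $R(y,e)$ is the value of $R$ when $\bar a=y$. The Pr\'ekopa--Leindler inequality now gives \eqref{eq:PL}. Taking logarithms, using Jensen's inequality and averaging under $p_0$, we obtain
\[
\KL(p_0\|p_1)\ge2\KL(p_0\|p_{1/2})+\kappa\,\E R\ge\kappa\,\E R. \qed
\]

\subsection*{B.5: Proof of Theorem~\ref{th:main}}

\textbf{Part (i).} Let $\mu$ be $H$-H\"older. It suffices to prove $\KL_T(\mu,\nu)\lesssim\|\nu\|_s^2$ for finite $T$ and $\nu\in W^s$. Use the construction of Appendix A.

If $a|_F\in A_I$, then $\min_{\pi(I)}|a|\le|I|^H$ by continuity. So Lemma~\ref{lem:gauss}(b) shows that $A_I$ and $A_{\hat I}$ have probability $\lesssim|I|^H$. Lemma~\ref{lem:upper}, with \eqref{eq:jac} and \eqref{eq:rem}, gives
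\[
\KL_T(\mu,\nu_N)\lesssim\sup|\nu|^2+\sum_Jo_J^2|J|^{-2H}\sum_{I:\,J\preceq I}|I|^H .
\]
We may extend both sums to all shifted dyadic intervals of $\R$.

Now take the shift $x$ uniform on $[0,1)$. Conditioning on $x$ modulo $2^{-j}$ fixes the intervals of level $j$. For $k\le j$, each such interval $J$ is then equally likely to occupy any of the $2^k$ positions in its $k$th ancestor. So the conditional mean of the inner sum is at most $\sum_k2^{1-k}(2^k|J|)^H\lesssim|J|^H$.

By Lemma~\ref{lem:dyadic}(b), for each $N$ there is therefore a shift with $\KL_T(\mu,\nu_N)\lesssim\|\nu\|_s^2$. Whatever the shifts, $\nu_N\to\nu$ on $T$. The finitely many orthant probabilities are positive and continuous in the mean. Letting $N\to\infty$ proves (i).

\medskip\noindent\textbf{Part (ii).} First let $T$ have spacing $\Delta=2^{-N}$. Intervals below are dyadic subintervals of $[0,1]$ of level at most $N$. For $h\in\R^T$, Condition A and \eqref{eq:FS} give
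\begin{equation}\label{eq:hnorm}
\max_Th^2+\sum_{|I|>\Delta}c_I(h)^2|I|^{-2H}\lesssim|h|_T^2\lesssim\Delta^{-2H}\sum_{t\in T}h(t)^2.
\end{equation}
The first inequality uses an optimal interpolant, and the second uses the piecewise linear one. So Lemma~\ref{lem:lower} applies with $\varepsilon=c_0\Delta^H$ for a small constant $c_0$. We bound $\E R$ from below.

\emph{Step 1: borderline visits.} The covariance of $\bar a$ lies between $\Sigma_T/2$ and $\Sigma_T$, and is at least $\varepsilon^2\Id$. By Lemma~\ref{lem:gauss}(a), for $k\le6$, visits $t_1<\dots<t_k$ are all borderline with probability
\[
\lesssim\varepsilon^k\prod_{i=2}^k(t_i-t_{i-1})^{-H}.
\]
Let $B_I$ count the borderline visits in $I$, and put $q_I=(|I|/\Delta)^{1-H}\ge1$. The sum of this bound over increasing $k$-tuples in $I$ is $\lesssim|I|^Hq_I^k$. Hence
\begin{equation}\label{eq:moments}
\E B_I^k\lesssim|I|^Hq_I^k,\qquad k\le6.
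\end{equation}

Conversely, take $k\le3$ distinct visits in $I$ and prescribe their signs. Then
\begin{equation}\label{eq:first}
\Pr\{\text{all $k$ visits are borderline and have the prescribed signs}\}\gtrsim\varepsilon^k|I|^{-(k-1)H}.
\end{equation}
Indeed, the covariance determinant of $\bar a$ at these visits is $\lesssim|I|^{2(k-1)H}$. The exponent of the density is bounded on $[-\varepsilon,\varepsilon]^k$, because the covariance is at least $\varepsilon^2\Id$ and $|\mu|_T\lesssim1$. Given such values of $\bar a$, the prescribed signs have probability at least $\Phi(-1)^k$.

\emph{Step 2: informative triples.} Consider triples $\mathbf t=(t_1,t_2,t_3)$ of visits in $I$, with $t_1$ in the left third and $t_3$ in the right third of $I$. There are $\asymp(|I|/\Delta)^3$ of them. Let $L_{\mathbf t}f$ be $f(t_2)$ minus the value at $t_2$ of the affine function that agrees with $f$ at $t_1$ and $t_3$. Thus $L_{\mathbf t}f=\sum_i\lambda_if(t_i)$ with $|\lambda_i|\le3$. If $L_{\mathbf t}\nu\ne0$, the three visits are distinct and no $\lambda_i$ vanishes.

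Call $\mathbf t$ \emph{informative} if $L_{\mathbf t}\nu\ne0$, its visits are all borderline, and $S_{t_i}=-\mathrm{sign}(\lambda_iL_{\mathbf t}\nu)$ for each $i$. Let $D_I$ be the largest value of $|L_{\mathbf t}\nu|$ over informative triples, or zero if there are none. Similarly, let $D$ be the largest value of $|\nu(t)|$ over borderline visits with $S_t\nu(t)<0$, or zero if there are none. We claim that
\begin{equation}\label{eq:R}
D^2+\sum_ID_I^2|I|^{-2H}\lesssim R.
\end{equation}

Fix $h\in\R^T$. Let $z_t=(S_t\{\nu(t)+h(t)\})_-$ at borderline visits, and $z_t=0$ elsewhere. For an informative triple, the choice of signs gives
\[
\mathrm{sign}(L_{\mathbf t}\nu)\,L_{\mathbf t}(\nu+h)=-\sum_i|\lambda_i|S_{t_i}\{\nu(t_i)+h(t_i)\}\le3\sum_iz_{t_i}.
\]
So $|L_{\mathbf t}\nu|\le|L_{\mathbf t}h|+3\sum_iz_{t_i}$.

Put $x_J=|c_J(h)|$ if $|J|>\Delta$, and $x_J=\max_{t\in T\cap J}z_t$ if $|J|=\Delta$. On $T\cap I$, the function $h$ minus its chord equals $\sum_{J\subset I,\,|J|>\Delta}c_J(h)\psi_J$. Since $L_{\mathbf t}$ annihilates affine functions, $D_I\lesssim x_I^*$. Also $D\le\max|h|+\max z$. By Lemma~\ref{lem:dyadic}(a) and \eqref{eq:hnorm}, the left side of \eqref{eq:R} is $\lesssim|h|_T^2+\varepsilon^{-2}\sum z_t^2$. Taking the infimum over $h$ proves \eqref{eq:R}.

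\emph{Step 3: expectations.} Let $\beta_I$ be the least average of $|\nu-\ell|$ over $T\cap I$ among affine functions $\ell$, and let $\ell_I$ attain it. For fixed $t_1,t_3$, the average of $|L_{\mathbf t}\nu|$ over $t_2$ is at least $\beta_I$. By \eqref{eq:first}, Cauchy--Schwarz and \eqref{eq:moments},
\[
|I|^Hq_I^3\beta_I\lesssim\E\sum_{\mathbf t\ \mathrm{informative}}|L_{\mathbf t}\nu|\le\E(D_IB_I^3)\lesssim(\E D_I^2)^{1/2}|I|^{H/2}q_I^3.
\]
Therefore
\begin{equation}\label{eq:D}
\E D_I^2\gtrsim|I|^H\beta_I^2.
\end{equation}
The same argument with single visits in $[0,1]$ gives $\E D^2\gtrsim\bar\nu^2$, where $\bar\nu$ is the average of $|\nu|$ over $T$. With \eqref{eq:R} and Lemma~\ref{lem:lower}, this yields
\[
\bar\nu^2+\sum_I\beta_I^2|I|^{-H}\lesssim\KL_T(\mu,\nu).
\]

\emph{Step 4: the Sobolev norm.} The maximum modulus of an affine function on $J$ is comparable to its average modulus over $T\cap J$. So if $J$ is a half of $I$, then $\max_J|\ell_J-\ell_I|\lesssim\beta_J+\beta_I$. At level $N$, the function $\ell_J$ interpolates $\nu$. Telescoping along nested intervals gives $\max_{T\cap I}|\nu-\ell_I|\lesssim\beta_I^*$.

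Hence $|c_I(\nu)|\lesssim\beta_I^*$ for $|I|>\Delta$, and $\max_T|\nu|\lesssim\bar\nu+\beta_{[0,1]}^*$. By Lemma~\ref{lem:dyadic}(a),
\[
\nu(0)^2+\nu(1)^2+\sum_{|I|>\Delta}c_I(\nu)^2|I|^{-H}\lesssim\KL_T(\mu,\nu).
\]
By \eqref{eq:FS}, the left side is comparable to $\|\nu_T\|^2_{s,[0,1]}$, where $\nu_T$ is the piecewise linear interpolant of $\nu$ on $T$. This proves (ii) for $K=2^N$. Letting $N\to\infty$ proves it for $T=[0,1]$.

For general $K$, choose $N$ with $2^N\le K<2^{N+1}$. Apply the result, after rescaling, to the windows $[0,2^N/K]$ and $[1-2^N/K,1]$. Their lengths exceed $1/2$, so the assumptions hold with uniform constants. Discarding visits cannot increase the information. So the squared norm of $\nu_T$ on each half of $[0,1]$ is $\lesssim\KL_T(\mu,\nu)$. By \eqref{eq:FS}, so is its squared norm on $[0,1]$. \qed

\subsection*{B.6: Proof of Theorem~\ref{th:equiv}}

Let $\nu\in W^s$. Theorem~\ref{th:main}(i) gives $P_\mu\ll P_{\mu+\nu}$.

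For the converse, fix $k$. Call $I\subset[0,1]$ \emph{large} if its level is at least $k$ and $|c_I(\nu)|>|I|^H$. For such an interval, $\osc_I\nu\ge|c_I(\nu)|>|I|^H$. By Lemma~\ref{lem:dyadic}(b),
\[
\delta_k:=\sum_{I\ \mathrm{large}}\osc_I\nu\le\sum_{\mathrm{level}(I)\ge k}(\osc_I\nu)^2|I|^{-H}\longrightarrow0 .
\]
Put $\nu^{(k)}=\nu-\sum_{I\ \mathrm{large}}c_I(\nu)\psi_I$. By the Faber--Schauder theorem, $\nu^{(k)}$ is $H$-H\"older and has finite norm of order $s$. Theorem~\ref{th:main}(i), with mean $\mu+\nu^{(k)}$ and effect $-\nu^{(k)}$, gives $P_{\mu+\nu^{(k)}}\ll P_\mu$.

Generate the records for $\nu$ and $\nu^{(k)}$ from the same $\tau$. They can differ only if some maximal large interval $I$ satisfies
\[
\min_I|\mu+\nu+\tau|\le\sum_{J\subset I,\ J\ \mathrm{large}}|c_J(\nu)|.
\]
By Lemma~\ref{lem:gauss}(b) with $f=\mu+\nu$, this has total probability $\lesssim\delta_k$. Hence $P_{\mu+\nu^{(k)}}\to P_{\mu+\nu}$ in total variation, and $P_{\mu+\nu}\ll P_\mu$.

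Now take $\nu=\nu^*$, which is $s$-H\"older by the Faber--Schauder theorem. Use the notation of part (ii) of B.5, with $N$ large. On each $I$, the function $\nu^*$ is an affine function plus $|I|^s$ times a rescaled copy of itself. So $D_I\lesssim|I|^s1\{B_I>0\}$. As $\nu^*$ is continuous and not affine, we also have $\beta_I\gtrsim|I|^s$ at all levels $j\le N/2$.

For these levels put $X_j=\sum_{\mathrm{level}(I)=j}D_I^2|I|^{-2H}$. By \eqref{eq:D}, $\E X_j\gtrsim1$. Also $X_j\lesssim2^{-j(1-H)}M_j$, where $M_j$ counts the intervals of level $j$ with $B_I>0$. Given $\bar a$, any one or two borderline visits satisfy $|a|\le2\varepsilon$ with probability bounded below. Lemma~\ref{lem:gauss}(b) therefore gives
\[
\E M_j^2\lesssim2^{j(1-H)}+\sum_{I\cap J=\emptyset}2^{-2jH}\mathrm{dist}(I,J)^{-H}\lesssim2^{2j(1-H)},
\]
where the sum is over pairs of level $j$. So $\E X_j^2\lesssim1$. Apply the Paley--Zygmund inequality to $\sum_{j\le N/2}X_j$ and use \eqref{eq:R}. We obtain $\Pr(R\ge c_1N)\ge c_2$, with $c_1,c_2>0$ independent of $N$.

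Let $E_N$ be the set of records on $T$ that satisfy both $\Pr(R\ge c_1N\mid e)\ge c_2/2$ and $p_{1/2}(e)\le4p_0(e)/c_2$. Under $p_0$, the first condition has probability at least $c_2/2$. The second fails with probability at most $c_2/4$, by Markov's inequality. Thus $p_0(E_N)\ge c_2/4$. But \eqref{eq:PL} gives $p_1(E_N)\lesssim\exp(-\kappa c_1N)\to0$. This rules out $P_\mu\ll P_{\mu+\nu^*}$.

The last assertion follows because, by \eqref{eq:FS}, a $\gamma$-H\"older function has finite norm of order $s$ when $\gamma>s$. \qed

\subsection*{B.7: Proof of Theorem~\ref{th:gee}}

The probabilities of the records are positive and smooth in $\theta$, so $\KL_T(\mu,\theta v)=\theta^2\mathcal I_T(v)/2+o(\theta^2)$. Theorem~\ref{th:main}(i) gives the last inequality. Next,
\[
\mathcal G_T(v)=\sup_{\alpha\in\R^T\setminus\{0\}}\frac{(\alpha'd)^2}{\alpha'\Gamma_T\alpha},
\]
and $\alpha'd$ is the covariance of $\sum\alpha_te(t)$ with the score. So Cauchy--Schwarz gives the middle inequality.

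For the first inequality, put $\hat\alpha(\omega)=\sum\alpha_t\exp(-i\omega t)$ and
\[
\|\alpha\|_*^2=\sup_{\|g\|_s\le1}\Big(\sum_t\alpha_tg(t)\Big)^2\asymp\int|\hat\alpha(\omega)|^2(1+\omega^2)^{-s}d\omega.
\]
It suffices to prove
\begin{equation}\label{eq:var}
\Var\sum_t\alpha_te(t)\lesssim\|\alpha\|_*^2 .
\end{equation}
Indeed, duality then gives $\mathcal G_T(v)\gtrsim\|d\|_{s,T}^2$. Multiplication by a bounded Lipschitz extension of $1/\phi(\mu)$ is bounded on $W^s$, so $\|d\|_{s,T}\gtrsim\|v\|_{s,T}$.

Extend $\mu$ to a $C^2$ function on $\R$. Let $\zeta$ be smooth, supported in $(-1,2)$, and equal to one near $[0,1]$. Put
\[
\Gamma(t,t')=\zeta(t)\zeta(t')\big\{\Phi_2(\mu(t),\mu(t');\rho(t-t'))-\Phi(\mu(t))\Phi(\mu(t'))\big\},
\]
where $\Phi_2(x,y;r)$ is the standard bivariate normal distribution function with correlation $r$, and $\phi_2$ is its density. On $[0,1]^2$, the function $\Gamma$ is the covariance of $e$.

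We have $\partial_r\Phi_2=\phi_2$ and $\partial_r\phi_2=\partial_x\partial_y\phi_2$. With $q=(1-r^2)^{1/2}$, the formula $\phi_2=\phi(y)\phi((x-ry)/q)/q$ gives
\[
\phi_2\lesssim q^{-1},\qquad|\partial_x\phi_2|+|\partial_y\phi_2|\lesssim q^{-2},\qquad|\partial_r\phi_2|\lesssim q^{-3}.
\]
Put $u=|t-t'|\in(0,3]$. By Condition B and the chain rule, the first derivatives of $\Gamma$ are $\lesssim u^{H-1}$, and
\[
|\partial_t\partial_{t'}\Gamma|\lesssim u^{-H}+u^{-2H}u^{2H-1}+u^{-3H}u^{4H-2}+u^{-H}u^{2H-2}\lesssim u^{H-2}.
\]

Since $|\sum\alpha_t|\lesssim\|\alpha\|_*$, we may subtract a point mass at $0$ and assume $\sum\alpha_t=0$ in \eqref{eq:var}. Then $U(t)=\sum_{t'\le t}\alpha_{t'}$ is supported in $[0,1]$. Let $U_\eta$ be its convolution with a smooth probability density of width $\eta$, and put $Q=\{U_\eta(t)-U_\eta(t')\}^2$. Two integrations by parts give
\[
\iint\Gamma\,U_\eta'(t)U_\eta'(t')=-\frac12\iint\Gamma\,\partial_t\partial_{t'}Q=-\frac12\iint Q\,\partial_t\partial_{t'}\Gamma .
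\]
The diagonal contributes nothing, because the boundary terms on $|t-t'|=\delta$ are $O(\delta)$. By the derivative bound and Plancherel's theorem, the right side is
\[
\lesssim\iint Q\,|t-t'|^{H-2}\lesssim\int|\omega|^{1-H}|\hat U(\omega)|^2d\omega=\int|\omega|^{-2s}|\hat\alpha(\omega)|^2d\omega .
\]
The part with $|\omega|>1$ is $\lesssim\|\alpha\|_*^2$. For $|\omega|\le1$, write $\hat\alpha(\omega)=\sum\alpha_t\zeta(t)\{\exp(-i\omega t)-1\}$. This shows $|\hat\alpha(\omega)|\lesssim|\omega|\,\|\alpha\|_*$, which bounds the remaining part. Since $\Gamma$ is continuous, letting $\eta\to0$ proves \eqref{eq:var}. \qed

\subsection*{B.8: Proofs of the Corollaries}

\emph{Corollary~\ref{cor:futility}.} Let $I_0=\inf_{\nu\in\mathcal A}\KL_T(\mu,\nu)$. By Theorem~\ref{th:main}, $cd_{\mathcal A}^2\le I_0\le Cd_{\mathcal A}^2$. We show that the limit is $1/I_0$, by the classical argument of Wald (1947) and Chernoff (1959).

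Suppose that a rule has finite mean $m$ under $\mu$. Wald's identity and the data processing inequality give $m\,\KL_T(\mu,\nu)\ge\log(1/\alpha)$ for each $\nu\in\mathcal A$.

Conversely, for a probability vector $q$ on records, put
\[
g(q)=\inf_{\nu\in\mathcal A}\sum_eq(e)\log\{P^T_\mu(e)/P^T_{\mu+\nu}(e)\}.
\]
This function is finite and concave. It is therefore continuous at the interior point $P_\mu^T$, where it equals $I_0$. Stop when $n\,g(\hat q_n)\ge\log(1/\alpha)$, where $\hat q_n$ is the empirical law of the first $n$ records. The maximal inequality for the likelihood ratio martingale shows that this rule has level $\alpha$. Fix $\eta>0$. For $n\ge(1+\eta)\log(1/\alpha)/I_0$, failure to stop implies $g(\hat q_n)<I_0/(1+\eta)$. Under $\mu$, this has probability exponentially small in $n$, by Hoeffding's inequality. So the mean is at most $(1+\eta)\log(1/\alpha)/I_0+O(1)$. \qed

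\medskip\noindent\emph{Corollary~\ref{cor:cost}.} (a) We have $\|\cos(\omega\,\cdot)\|_{r,[0,1]}\asymp\omega^r$. For the upper bound, multiply by a cutoff. For the lower bound, pair with $\cos(\omega t)$ times a smooth bump supported in $(0,1)$. By Theorem~\ref{th:main} and Condition A, the ratio is $\asymp\omega^{2s-2\sigma}=\omega^{-H}$.

(b) Compare the mean $0$ with $\nu(t)=\ell^\gamma g((t-1/2)/\ell)$, where $g$ is a small smooth bump with $g'(0)\ne0$. The slopes at $1/2$ differ by a multiple of $\ell^{\gamma-1}$. The information per patient is $\lesssim\ell^{2\gamma-H}$ for the record, by Theorem~\ref{th:main}, and $\lesssim\ell^{2\gamma-2H}$ for the path. Choose $\ell$ to make it of order $1/n$. Le Cam's two-point method gives both lower bounds.

For the upper bounds, let $p=\Phi(\mu)$, and let $\hat p(t)$ be the observed proportion in remission. The estimator $\{\hat p(1/2+\ell)-\hat p(1/2)\}/\ell$ of $p'(1/2)$ has bias $\lesssim\ell^{\gamma-1}$. By Lemma~\ref{lem:gauss}(b), its variance is $\lesssim\ell^{H-2}/n$. Both bounds are uniform over the class. Divide it by $\phi(\Phi^{-1}(\hat p(1/2)))$, after truncating $\hat p(1/2)$ to $[\Phi(-1),\Phi(1)]$. This estimates $\mu'(1/2)$ with an additional error of order $n^{-1/2}$. For latent paths, the difference quotient of the sample mean has bias $\lesssim\ell^{\gamma-1}$ and variance $\lesssim\ell^{2H-2}/n$. The same choices of $\ell$ give the stated rates. \qed

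\section*{Appendix C}

\noindent\textbf{Theorem (Faber--Schauder expansion; Ciesielski, 1960; Triebel, 2010, Chapter 3).} {\it Let $f$ be continuous on $D=[t_0,t_1]$, and let $I$ range over $D$ and the intervals obtained from it by repeated halving. Then $f$ equals its chord on $D$ plus $\sum_Ic_I(f)\psi_I$. For $1/2<r<3/2$,
\begin{equation}\label{eq:FS}
\|f\|_{r,D}^2\asymp f(t_0)^2+f(t_1)^2+\sum_Ic_I(f)^2|I|^{1-2r},
\end{equation}
with constants depending only on $r$ and $|D|$. The two sides are finite or infinite together. For $0<\gamma<1$, the function $f$ is $\gamma$-H\"older if and only if $\sup_I|c_I(f)|\,|I|^{-\gamma}<\infty$.}

\medskip\noindent The exponent $1-2r$ equals $-2H$ for $r=\sigma$, and $-H$ for $r=s$.

\medskip\noindent\textbf{Theorem (Pr\'ekopa--Leindler inequality; Pr\'ekopa, 1971).} {\it Let $f,g,k\ge0$ be measurable on $\R^n$. If $k((y+z)/2)^2\ge f(y)g(z)$ for all $y,z$, then $(\int k)^2\ge\int f\int g$.}

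\medskip\noindent\textbf{Theorem (degree formula; see Fonseca and Gangbo, 1995).} {\it Let $V:\R^n\to\R^n$ be bounded and Lipschitz, so that $y\mapsto y+V(y)$ is proper and has degree one. If $\det(\Id+DV)\ge0$ almost everywhere, then for every Borel function $G\ge0$,
\[
\int G(y+V(y))\det\{\Id+DV(y)\}\,dy=\int G(z)\,dz .
\]}

\section*{References}
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}
\item Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.} 88, 669--679.
\item Antunovi\'c, T., Burdzy, K., Peres, Y. and Ruscher, J. (2011). Isolated zeros for Brownian motion with variable drift. \emph{Electron. J. Probab.} 16. arXiv:1009.3603.
\item Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23, 69--94.
\item Cameron, R. H. and Martin, W. T. (1944). Transformations of Wiener integrals under translations. \emph{Ann. of Math.} 45, 386--396.
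\item Chaganty, N. R. and Joe, H. (2004). Efficiency of generalized estimating equations for binary responses. \emph{J. R. Stat. Soc. B} 66, 851--860.
\item Chernoff, H. (1959). Sequential design of experiments. \emph{Ann. Math. Statist.} 30, 755--770.
\item Ciesielski, Z. (1960). On the isomorphisms of the spaces $H_\alpha$ and $m$. \emph{Bull. Acad. Polon. Sci.} 8, 217--222.
\item Cox, D. R. (1957). Note on grouping. \emph{J. Amer. Statist. Assoc.} 52, 543--547.
\item Czado, C. and Song, P. X.-K. (2008). State space mixed models for longitudinal observations with binary and binomial responses. \emph{Statist. Papers} 49, 691--714.
\item Dorronsoro, J. R. (1985). A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 21--31.
\item Fonseca, I. and Gangbo, W. (1995). \emph{Degree Theory in Analysis and Applications}. Oxford University Press.
\item Hall, P., M\"uller, H.-G. and Yao, F. (2008). Modelling sparse generalized longitudinal observations with latent Gaussian processes. \emph{J. R. Stat. Soc. B} 70, 703--723.
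\item Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\item Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 188--197.
\item Peres, Y. and Sousi, P. (2012). Brownian motion with variable drift: 0-1 laws, hitting probabilities and Hausdorff dimension. \emph{Math. Proc. Cambridge Philos. Soc.} 153. arXiv:1010.2987.
\item Pr\'ekopa, A. (1971). Logarithmic concave measures with application to stochastic programming. \emph{Acta Sci. Math. (Szeged)} 32, 301--316.
\item Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.} 15, 166--187.
\item Schramm, O. and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann. of Math.} 171, 619--672.
\item Triebel, H. (2010). \emph{Bases in Function Spaces, Sampling, Discrepancy, Numerical Integration}. European Mathematical Society.
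\item Wald, A. (1947). \emph{Sequential Analysis}. Wiley.
\item Xu, Y. and Ji, Y. (2014). A latent Gaussian process model with application to monitoring clinical trials. arXiv:1403.7853.
\end{list}

\end{document}
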